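\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\mb}{\mathbf}
\newcommand{\D}{\mb{D}}
\newcommand{\bE}{\mb{E}}
\newcommand{\G}{\mb{G}}
\newcommand{\bH}{\mb{H}}
\newcommand{\I}{\mb{I}}
\newcommand{\M}{\mb{M}}
\newcommand{\bO}{\mb{O}}
\newcommand{\bP}{\mb{P}}
\newcommand{\U}{\mb{U}}
\newcommand{\V}{\mb{V}}
\newcommand{\Y}{\mb{Y}}
\newcommand{\bd}{\mb{d}}
\newcommand{\e}{\mb{e}}
\newcommand{\q}{\mb{q}}
\newcommand{\br}{\mb{r}}
\newcommand{\w}{\mb{w}}
\newcommand{\x}{\mb{x}}
\newcommand{\y}{\mb{y}}
\newcommand{\z}{\mb{z}}
\newcommand{\s}{\boldsymbol{\sigma}}
\newcommand{\Del}{\boldsymbol{\Delta}}
\newcommand{\Lam}{\boldsymbol{\Lambda}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
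\newcommand{\bTh}{\boldsymbol{\Theta}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ea}{\bbE\{|x|\}}
\newcommand{\Eb}{\bbE\{x^2\}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{A Short Proof of Local Identifiability for Kronecker-structured Dictionaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Shakeri, Sarwate, and Bajwa states that the $\ell_1$-penalized dictionary learning objective for $K$th-order tensor data has, with high probability, a local minimum within distance $\eps_k$ of each $m_k\times p_k$ generating coordinate dictionary, once the sample size is of order $\max_k m_kp_k^3\eps_k^{-2}$. This paper gives a short, self-contained proof. The proof resets a single coordinate dictionary to its true value and shows that the objective decreases. The sampling error is controlled by a geometric series and a variance computation, without Gaussian comparison or covering arguments. The proof needs weaker hypotheses than the original and gives the smaller sample size $\max_k\mathcal{O}(s_kp_k^2\eps_k^{-2})$, where $s_k\le m_k$ is the sparsity in mode $k$.
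\end{abstract}

\section{Introduction}\label{sec:intro}
Images, videos, and spectral measurements are naturally arranged as multiway arrays, or \emph{tensors}~\cite{kolda}. An economical way to represent such data sparsely is to learn one small \emph{coordinate dictionary} for each mode~\cite{hawe,caiafa}. The dictionary acting on the vectorized data is then \emph{Kronecker structured} (KS). It has far fewer parameters than an unstructured dictionary, so one expects dictionary learning (DL) to need far fewer samples.

Shakeri, Sarwate, and Bajwa~\cite{ssb} made this expectation precise. Their main theorem~\cite[Theorem 2]{ssb} places a local minimum of the empirical objective near the generating coordinate dictionaries, with a sample size governed by the individual modes. Its proof passes through an asymptotic version~\cite[Theorem 1]{ssb}, two propositions, and fourteen lemmas, and it imports several estimates from the vector case~\cite{gjb}. Our purpose is to reach both theorems by a much shorter route.

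\subsection{Our Contributions}
We prove both theorems from four lemmas. Apart from elementary linear algebra, convexity, and probability, the only outside result is the bounded differences inequality. Two ideas account for the saving.

The first is to compare a candidate dictionary with the one obtained by resetting \emph{just one} factor to its true value. The remaining factors then enter the expected gain through three scalars, and there is no expansion of the objective over all modes. The second is to write the gain as an inner product between a function of the sample and a function of the dictionary. Uniform convergence then follows from the Cauchy--Schwarz inequality.

The argument removes all factors exponential in $K$ from the hypotheses, allows arbitrarily unequal errors $\eps_k$, and replaces $m_kp_k^3$ by $s_kp_k^2$ in the sample size.

Two formulas in~\cite{ssb} must be read as they are used in the proofs there. The noise is white \emph{conditionally on the support}, and the displayed sample size lacks a square unless the units of the data are fixed. Section~\ref{sec:disc2} recovers both the corrected sample size and, in fixed units, the displayed one. Appendix~C shows that the statements are false without these readings.

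\subsection{Relationship to Prior Work}
The model and the objective come from Gribonval, Jenatton, and Bach~\cite{gjb} for vectors and from~\cite{ssb} for tensors; see~\cite{survey} for a survey. Both works compare the objective on spheres with its value at the true dictionary, and both bound the sampling error using Lipschitz estimates, Rademacher averages, and Slepian's lemma. Ghassemi et al.~\cite{lsr} treat sums of Kronecker products using covering numbers. Their sample size is expressed through the error of the whole dictionary, rather than a prescribed error for each factor. We know of no simplified proof of the theorem of~\cite{ssb}.

Several ingredients below are borrowed, although we prove each of them. Lemma~\ref{lem:code} is the sign recovery argument of Fuchs~\cite{fuchs} and Tropp~\cite{tropp}, in the form used in~\cite{gjb,ssb}. The expression of the risk through three traces, and their estimation by separating diagonal from off-diagonal entries, go back to~\cite{gjb}. The factorization of those traces over the modes is from~\cite{ssb}. Definition~\ref{def:gamma} is a matrix-valued form of the classical $\gamma_2$ factorization norm (see, e.g.,~\cite{ls}). The resulting deviation bound is the usual one for kernel classes~\cite{bm}, and power series were used to place nonlinear functions in such classes in~\cite{sss}. Maurer and Pontil~\cite{mp} obtained dimension-free generalization bounds for coding schemes by treating Gram entries as linear parameters, a device that we also use. Our part is the one-factor comparison for this problem and the factorization bound on the resulting gain (Lemma~\ref{lem:gain}).

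\subsection{Notational Convention and Preliminaries}
Matrices and vectors are set in bold, and $[K]=\{1,\dots,K\}$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. Column $j$ of $\D$ is $\bd_j$, and $\D_\cJ$ collects the columns in $\cJ$. For square $\M$, the principal submatrix on $\cJ$ is $\M[\cJ]$. If $\V$ has independent columns, we put $\bH_\V=(\V^\top\V)^{-1}$ and $\bP_\V=\V\bH_\V\V^\top$. Products, inverses, traces, and both norms of Kronecker products can be computed factor by factor.

A matrix $\D$ with unit columns has cumulative coherence
\[
\mu_s(\D)=\max_{|\cJ|\le s}\ \max_{j\notin\cJ}\|\D_\cJ^\top\bd_j\|_1 .
\]
By Gershgorin's theorem, the eigenvalues of $\D_\cJ^\top\D_\cJ$ are within $\mu_s(\D)$ of $1$ when $|\cJ|\le s$.

We use the bounded differences inequality~\cite{mcd} in the following form. If $Z$ is a function of $N$ independent variables, and changing one variable changes $Z$ by at most $2B/N$, then
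\begin{align}\label{eq:mcd}
\bbP\big\{Z>\bbE Z+B\sqrt{2\xi/N}\big\}\le e^{-\xi}\qquad(\xi>0).
\end{align}

Section~\ref{sec:model} sets up the problem. Sections~\ref{sec:asymp} and~\ref{sec:finite} treat the statistical and the empirical risk, and Section~\ref{sec:concl} concludes. The lemmas are proved in Appendices~A and~B.

\section{System Model}\label{sec:model}
Let $\cD_k$ be the set of $m_k\times p_k$ matrices with unit columns, and let $m=\prod_km_k$ and $p=\prod_kp_k$. We write $\D$ both for a tuple $(\D_1,\dots,\D_K)\in\prod_k\cD_k$ and for its product $\bigotimes_k\D_k$. The data $\y_1,\dots,\y_N$ are independent copies of
\[
\y=\D^0\x+\w,\qquad \D^0=\bigotimes_{k\in[K]}\D^0_k,\qquad \D_k^0\in\cD_k .
\]

\textit{Coefficient distribution:} The support of $\x$ is separable. That is, it equals $\cJ=\cJ_1\times\dots\times\cJ_K$, where each $\cJ_k$ is a uniformly random subset of $[p_k]$ of size $s_k$. Put $s=\prod_ks_k$ and $\s=\sign(\x_\cJ)$. We assume
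\[
\bbE\{\x_\cJ\x_\cJ^\top|\cJ\}=\Eb\I,\qquad
\bbE\{\x_\cJ\s^\top|\cJ\}=\Ea\I,\qquad
\bbE\{\s\s^\top|\cJ\}=\I,
\]
and, almost surely, $\|\x\|_2\le M_x$ and $\min_{j\in\cJ}|x_j|\ge x_{\min}$. In particular, $x_{\min}^2\le\Ea^2\le\Eb\le M_x^2/s$.

\textit{Noise distribution:} As in~\cite{gjb}, we assume
\[
\bbE\{\w\w^\top|\cJ\}=\bbE\{w^2\}\I,\qquad
\bbE\{\w\x_\cJ^\top|\cJ\}=\bbE\{\w\s^\top|\cJ\}=\mb0,
\]
and $\|\w\|_2\le M_w$ almost surely. We discard a null set so that these bounds hold for every outcome $\omega=(\cJ,\x,\w)$.

For $\lambda>0$, the loss, the statistical risk, and the empirical risk are
\[
f_\y(\D)=\min_{\x'\in\bbR^p}\Big\{\tfrac12\|\y-\D\x'\|_2^2+\lambda\|\x'\|_1\Big\},\qquad
f_\bbP=\bbE f_\y,\qquad F_\Y=\frac1N\sum_{n=1}^Nf_{\y_n}.
\]
Local minima are taken on $\prod_k\cD_k$. Given errors $\eps_1,\dots,\eps_K>0$, we look for them in the compact set
\[
\cB=\Big\{\D\in\prod\nolimits_k\cD_k:\ \|\D_k-\D_k^0\|_F\le\eps_k\text{ for all }k\Big\}.
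\]

\section{Asymptotic Identifiability Results}\label{sec:asymp}
We begin with the statistical risk. Throughout the paper,
\begin{gather*}
\tau_k=s_k/p_k,\qquad A_k=\|{\D_k^0}^\top\D_k^0-\I\|_F,\qquad \beta_k=\|\D_k^0\|_2+1,\\
\mu=\mu_s(\D^0),\qquad \ell=\lambda\Ea/\Eb,\qquad \eps=\eps_1+\dots+\eps_K .
\end{gather*}

\begin{theorem}\label{thm:asymp}
In the model of Section~\ref{sec:model}, suppose that for all $k\in[K]$,
\begin{gather}
\tau_k\beta_k^2\le\tfrac18,\qquad \mu_{s_k}(\D_k^0)\le\tfrac14,\label{eq:H1}\\
\lambda\le x_{\min}/8,\qquad \eps_k\ge24\,\ell\,\tau_kA_k\beta_k,\label{eq:H2}\\
M_w+3M_x\eps<\lambda(1-2\mu).\label{eq:H3}
\end{gather}
Then $f_\bbP$ has a local minimum $\widehat\D$ with $\|\widehat\D_k-\D_k^0\|_F<\eps_k$ for all $k\in[K]$.
\end{theorem}

\subsection{Discussion}\label{sec:disc1}
The hypotheses of~\cite[Theorems 1 and 2]{ssb} are written in terms of $\bar\lambda=\lambda/\Ea$ and
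\[
C_{k,\min}=8\cdot3^{(K+1)/2}\,\frac{\Ea^2}{\Eb}\,\tau_kA_k\beta_k,\qquad
C_{\max}=\frac{\Ea(1-2\mu)}{3K(1.5)^{K/2}M_x}.
\]
They include~\eqref{eq:H1} and
\begin{align}\label{eq:old}
\lambda\le\frac{x_{\min}}{8\cdot3^{(K-1)/2}},\qquad
\eps_k>\bar\lambda C_{k,\min},\qquad
\frac{M_w}{M_x}<3(1.5)^{K/2}\big(\bar\lambda KC_{\max}-\eps\big).
\end{align}
The last two inequalities say that $\eps_k>24\cdot3^{(K-1)/2}\ell\tau_kA_k\beta_k$ and $M_w+3(1.5)^{K/2}M_x\eps<\lambda(1-2\mu)$. Hence~\eqref{eq:old} implies~\eqref{eq:H2} and~\eqref{eq:H3}, and Theorem~\ref{thm:asymp} contains~\cite[Theorem 1]{ssb}. The remaining hypotheses there amount to $\mu<1/2$, $C_{k,\min}<C_{\max}$, and $\eps_k<\bar\lambda C_{\max}$, which we need not impose.

\subsection{Proof Outline}
Let $\D^{(k)}$ be $\D$ with its $k$th factor reset to $\D_k^0$. If $\D\in\cB$, then $\D^{(k)}\in\cB$. Suppose that a function $F$ is continuous on $\cB$ and that, for every $k$,
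\begin{align}\label{eq:reset}
F(\D)>F(\D^{(k)})\quad\text{whenever }\D\in\cB\text{ and }\|\D_k-\D_k^0\|_F=\eps_k .
\end{align}
Then a minimizer of $F$ over $\cB$ satisfies all $K$ constraints strictly, so it is a local minimum of the required kind. It therefore suffices to study the \emph{gain}
\[
h_k(\omega,\D)=f_\y(\D)-f_\y(\D^{(k)}).
\]

\begin{remark}
The comparison in~\cite{ssb} is made on the product of the $K$ spheres $\|\D_k-\D_k^0\|_F=\eps_k$. For $K\ge2$ this is only part of the boundary of $\cB$. Criterion~\eqref{eq:reset} covers the whole boundary.
\end{remark}

From now on we assume~\eqref{eq:H1}--\eqref{eq:H3}. The first lemma solves the sparse coding problem, and the second bounds the mean gain. Both are proved in Appendix~A.

\begin{lemma}\label{lem:code}
For $\D\in\cB$ and any outcome, let $\V=\D_\cJ$. The eigenvalues of $\V^\top\V$ lie in $[1/2,3/2]$. The vectors $\z=\bH_\V(\V^\top\y-\lambda\s)$ and $\br=\y-\V\z$ satisfy
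\begin{gather}
\V^\top\br=\lambda\s,\qquad \|\z\|_2\le\tfrac54M_x,\qquad\|\br\|_2\le\tfrac72\lambda\sqrt s,\label{eq:zr}\\
2f_\y(\D)=\y^\top\br+\lambda\s^\top\z
=\|\y\|_2^2-(\V^\top\y-\lambda\s)^\top\bH_\V(\V^\top\y-\lambda\s).\label{eq:closed}
\end{gather}
\end{lemma}

\begin{lemma}\label{lem:mean}
If $\D\in\cB$ and $\|\D_k-\D_k^0\|_F=\eps_k$, then
\[
\bbE\,h_k(\omega,\D)\ge\frac{s\Eb\,\eps_k^2}{10\,p_k}.
\]
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:asymp}]
By Lemma~\ref{lem:code}, the functions $f_\y$ are continuous and uniformly bounded on $\cB$, so $f_\bbP$ is continuous there. By Lemma~\ref{lem:mean}, it satisfies~\eqref{eq:reset}.
\end{IEEEproof}

\section{Finite Sample Identifiability Results}\label{sec:finite}
The same criterion applies to the empirical risk as soon as the average gain is close to its mean.

\begin{theorem}\label{thm:finite}
Assume the hypotheses of Theorem~\ref{thm:asymp}, let $\xi>0$, and suppose that $N\ge\max_kN_k$, where
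\begin{align}\label{eq:N}
N_k=10^5\,\frac{p_k^2\,(s_k+\xi+\log K)}{\eps_k^2}\cdot\frac{s\lambda^2M_x^2}{(s\Eb)^2}.
\end{align}
Then, with probability at least $1-e^{-\xi}$, the function $F_\Y$ has a local minimum $\widehat\D$ with $\|\widehat\D_k-\D_k^0\|_F<\eps_k$ for all $k\in[K]$.
\end{theorem}

\subsection{Discussion}\label{sec:disc2}
We check that Theorem~\ref{thm:finite} contains~\cite[Theorem 2]{ssb}. The hypotheses were compared in Section~\ref{sec:disc1}, so only the sample size remains. Put
\[
n_k=\frac{p_k^2(\xi+m_kp_k)}{(\eps_k-\eps_{k,\min})^2(s\Eb)^2},\qquad Q=2^K(1+\bar\lambda^2)M_x^2+M_w^2 .
\]
The statement and the proof of~\cite[Proposition 1]{ssb} define $\eps_{k,\min}$ as $\bar\lambda C_{k,\min}$ times, respectively,
\[
\tfrac12\,3^{(K-1)/2}\big(1.5^{(K-1)/2}+2^{K+1}\bar\lambda\big)
\qquad\text{and}\qquad
2\cdot3^{-(K+1)/2}\big(3^{(K-1)/2}+2^{K+1}\bar\lambda\big).
\]
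Either choice may be used. Indeed, \eqref{eq:old} gives $\bar\lambda\le3^{-(K-1)/2}/8$, so both factors are at most $4.5^{(K-1)/2}$, and hence $(\eps_k-\eps_{k,\min})^2\le4.5^{K-1}\eps_k^2$. Under~\eqref{eq:old} we also have
\[
s_k+\xi+\log K\le K(\xi+m_kp_k),\qquad \lambda^2\le\frac{\Eb}{64\cdot3^{K-1}},\qquad s\Eb\le M_x^2\le2^{-K}Q .
\]
Since $K(3/4)^{K-1}\le2$, these inequalities give
\begin{align}\label{eq:compare}
N_k\le2000\,s\Eb\,n_kQ\le2000\,n_kQ^2 .
\end{align}

The proof in~\cite{ssb} squares a Lipschitz constant that it bounds by a multiple of $Q$, which leads to the sample size $\max_k\Omega(n_kQ^2)$. By~\eqref{eq:compare}, this sample size suffices with an absolute constant. The statement in~\cite{ssb} displays $\max_k\Omega(n_kQ)$, which depends on the units of the data. By~\eqref{eq:compare}, this also suffices with an absolute constant in any units for which $\bbE\|\x\|_2^2=s\Eb\le1$. No absolute constant works in all units (Appendix~C).

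Table~\ref{tab} summarizes the dependence on the dimensions. The absence of $m_k$ from~\eqref{eq:N} reflects the fact that~\eqref{eq:H3} bounds the total energy of the noise, whatever its dimension.

\begin{table}[h]
\caption{Sufficient sample sizes for fixed $K$, $\xi$, and $M_x^2/\bbE\|\x\|_2^2$.}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|}\hline
Shakeri, Sarwate, and Bajwa~\cite{ssb} & Theorem~\ref{thm:finite}\\\hline
$\max_k m_kp_k^3/\eps_k^2$ & $\max_k s_kp_k^2/\eps_k^2$\\\hline
\end{tabular}
\end{table}

\subsection{Proof Outline}
The gain $h_k$ depends on all $K$ factors, whereas the margin in Lemma~\ref{lem:mean} is proportional to $\eps_k^2/p_k$. We therefore need a uniform deviation bound that does not pay for the dimensions of the other modes. We obtain it by separating the variables $\omega$ and $\D$.

\begin{definition}[Factorization norm]\label{def:gamma}
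For a matrix-valued function $\M(\omega,\D)$, let $\gamma(\M)$ be the infimum of all $c>0$ for which there is a finite or countable expansion, with measurable $\M_\alpha$, such that
\[
\M(\omega,\D)=\sum_\alpha v_\alpha(\D)\M_\alpha(\omega),\qquad
\sum_\alpha v_\alpha(\D)^2\le1,\qquad
\sum_\alpha\M_\alpha(\omega)^\top\M_\alpha(\omega)\preceq c^2\I
\]
for all $\omega$ and all $\D\in\cB$.
\end{definition}

By Cauchy--Schwarz, such expansions converge absolutely and $\|\M\|_2\le\gamma(\M)$ everywhere. If $\M$ depends on $\omega$ alone, then $\gamma(\M)=\sup\|\M\|_2$. The next two lemmas are proved in Appendix~B.

\begin{lemma}\label{lem:rules}
The following hold whenever the right-hand sides are finite.
\begin{enumerate}
\item[(a)] $\gamma(\sum_n\M_n)\le\sum_n\gamma(\M_n)$ for finite or countable sums.
\item[(b)] $\gamma(\M\M')$ and $\gamma(\M\otimes\M')$ are at most $\gamma(\M)\gamma(\M')$. So is $\gamma(\M^\top\M')$ if $\M$ and $\M'$ are column vectors.
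\item[(c)] $\gamma\big(\mb L(\omega)\bTh(\D)\mb R(\omega)\big)\le\sup\|\mb L\|_F\cdot\sup\|\bTh\|_F\cdot\sup\|\mb R\|_2$.
\item[(d)] For scalar $h$ and independent copies $\omega_1,\dots,\omega_N$ of $\omega$,
\[
\bbE\sup_{\D\in\cB}\Big|\frac1N\sum_{n=1}^Nh(\omega_n,\D)-\bbE h(\omega,\D)\Big|\le\frac{\gamma(h)}{\sqrt N}.
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:gain}
With $L_k=\eps_k\lambda\sqrt s\,M_x$, we have $|h_k|\le6L_k$ on $\cB$ and $\gamma(h_k)\le30\sqrt{s_k}\,L_k$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:finite}]
Let $Z_k$ be the supremum in Lemma~\ref{lem:rules}(d) for $h=h_k$. It is measurable because $h_k$ is continuous in $\D$. Apply~\eqref{eq:mcd} with $B=6L_k$ and take a union bound over $k$. By Lemmas~\ref{lem:rules}(d) and~\ref{lem:gain}, with probability at least $1-e^{-\xi}$ we have, for every $k$,
\[
Z_k\le\frac{L_k}{\sqrt N}\Big(30\sqrt{s_k}+6\sqrt{2(\xi+\log K)}\Big)
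\le L_k\sqrt{\frac{972\,(s_k+\xi+\log K)}{N}}<\frac{s\Eb\,\eps_k^2}{10\,p_k}.
\]
The last two steps use Cauchy--Schwarz and~\eqref{eq:N}. On this event, Lemma~\ref{lem:mean} shows that $F_\Y$ satisfies~\eqref{eq:reset}.
\end{IEEEproof}

\section{Conclusion}\label{sec:concl}
Local identifiability of a KS dictionary can be verified one factor at a time: when a factor reaches the edge of its ball, resetting it lowers the objective. A factorization of the gain carries this fact from the statistical risk to the empirical risk. As in~\cite{ssb}, the result is local, relies on separable supports, and does not provide an algorithm. We do not claim that the sample size~\eqref{eq:N} is optimal.

\section*{Appendix A}
We first fix notation for Appendices~A and~B. From~\eqref{eq:H2}, \eqref{eq:H3}, and $x_{\min}\sqrt s\le M_x$, we have
\begin{align}\label{eq:small}
\mu<\tfrac12,\qquad 8\lambda\sqrt s\le M_x,\qquad \sqrt s\,\eps\le\tfrac1{24}.
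\end{align}
For $\D\in\cB$, let $\U_i=\D^0_{i,\cJ_i}$, $\V_i=\D_{i,\cJ_i}$, and $\Del_i=\V_i-\U_i$. Then $\U=\D_\cJ^0=\bigotimes_i\U_i$ and
\begin{align}\label{eq:expand}
\V=\D_\cJ=\bigotimes_i(\U_i+\Del_i)=\sum_{\cS\subseteq[K]}\V_\cS,
\end{align}
where $\V_\cS$ has factor $\Del_i$ for $i\in\cS$ and factor $\U_i$ otherwise. In particular, $\V_\emptyset=\U$. The numbers $u_i=\max_{\cJ_i}\|\U_i\|_2$ are at least $1$, and Gershgorin's theorem for $\D^0$ gives $\prod_iu_i\le\sqrt{3/2}$. Finally, changing one unit vector at a time shows that $\|\bd_j-\bd_j^0\|_2\le\eps$ for every column of $\D$. The same bound holds for the product of any subfamily of the factors.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:code}]
By~\eqref{eq:expand}, $\|\V-\U\|_2\le\sqrt{3/2}\,(\exp(\eps)-1)\le2\eps$. For any $j\in[p]$ it follows that $\|\V^\top\bd_j-\U^\top\bd_j^0\|_2\le\|\V-\U\|_2+\eps\|\U\|_2\le4\eps$, and so
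\begin{align}\label{eq:nu}
\sum_{i\in\cJ\setminus\{j\}}|\bd_i^\top\bd_j|\le\nu:=\mu+4\sqrt s\,\eps .
\end{align}
Put $\e=\y-\V\x_\cJ$. By~\eqref{eq:H3} and~\eqref{eq:small},
\[
\|\e\|_2\le M_w+2\eps M_x<\lambda(1-2\mu)-\eps M_x\le\lambda(1-2\nu).
\]
Hence $\nu<1/2$, and Gershgorin's theorem gives the eigenvalue bounds. The identity $\V^\top\br=\lambda\s$ is the definition of $\z$.

The vector $\q=\z-\x_\cJ$ satisfies
\begin{align}\label{eq:q}
\V^\top\V\q=\V^\top\e-\lambda\s,\qquad \br=\e-\V\q .
\end{align}
Reading the first equation at an entry of $\q$ of largest magnitude, and using~\eqref{eq:nu}, we get $(1-\nu)\|\q\|_\infty\le\|\e\|_2+\lambda<2\lambda(1-\nu)$. Thus $\|\q\|_\infty<2\lambda<x_{\min}$, and $\sign(\z)=\s$. For $j\notin\cJ$, we get $|\bd_j^\top\br|\le\|\e\|_2+2\lambda\nu<\lambda$. Together with $\V^\top\br=\lambda\s$, these are the subgradient conditions for $\z$, extended by zeros, to solve the convex problem defining $f_\y(\D)$. Therefore $2f_\y(\D)=\|\br\|_2^2+2\lambda\s^\top\z$, which equals~\eqref{eq:closed} because $\|\br\|_2^2=\y^\top\br-\lambda\s^\top\z$. Lastly, $\|\q\|_2\le2\lambda\sqrt s\le M_x/4$ gives $\|\z\|_2\le\frac54M_x$ and $\|\br\|_2\le\lambda+\sqrt6\,\lambda\sqrt s\le\frac72\lambda\sqrt s$.
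\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:mean}]
Take the conditional expectation of~\eqref{eq:closed}. Since $\tr\bP_\V=s$, the moment assumptions give
\[
\bbE\{2f_\y(\D)|\cJ\}=\bbE\{\|\y\|_2^2|\cJ\}-s\bbE\{w^2\}
-\Eb\|\bP_\V\U\|_F^2+2\lambda\Ea\tr(\bH_\V\V^\top\U)-\lambda^2\tr\bH_\V .
\]
The last three terms factor over the modes. Let $\bar\U$ and $\bar\V$ be the Kronecker products of the $\U_i$ and of the $\V_i$ over $i\ne k$. They have $\bar s=s/s_k$ columns. Write $\G_k=\V_k^\top\V_k$ and $\G_k^0=\U_k^\top\U_k$, with inverses $\bH_k$ and $\bH_k^0$. Resetting replaces $\V_k$ by $\U_k$ and changes nothing else, so
\begin{align}\label{eq:three}
\frac{\bbE\{h_k|\cJ\}}{\Eb}=\frac a2\,T_1-\ell\,b\,T_2-\frac{\lambda^2c}{2\Eb}\,T_3,
\end{align}
where
\begin{align*}
a&=\|\bP_{\bar\V}\bar\U\|_F^2, & b&=\tr(\bH_{\bar\V}\bar\V^\top\bar\U), & c&=\tr\bH_{\bar\V},\\
T_1&=\|(\I-\bP_{\V_k})\Del_k\|_F^2, & T_2&=\tr(\bH_k\V_k^\top\Del_k), & T_3&=\tr(\bH_k-\bH_k^0).
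\end{align*}

\textit{The other modes.} The matrix $\bar\V^\top\bar\V$ is a principal submatrix of $\V^\top\V$, so $c\le2\bar s$. We have $\|\bar\V-\bar\U\|_F\le\sqrt{\bar s}\,\eps$ and $\|\bH_{\bar\V}\bar\V^\top\|_F^2=c$. Hence
\[
a=\bar s-\|(\I-\bP_{\bar\V})(\bar\V-\bar\U)\|_F^2\ge0.99\,\bar s,\qquad
|b|\le\bar s+\sqrt{c\bar s}\,\eps\le1.1\,\bar s .
\]

\textit{Mode $k$.} Drop the index from $\tau_k,A_k,\beta_k$, and set
\[
t=\tau\eps_k^2=\bbE\|\Del_k\|_F^2,\qquad \Gamma=\tau^2(A+2\beta\eps_k)\beta\eps_k .
\]
By~\eqref{eq:H1}, the singular values of $\U_k$ and $\V_k$ are at least $\sqrt{3/4}-1/24>\sqrt{2/3}$. Thus $\|\bH_k\|_2,\|\bH_k^0\|_2\le3/2$. Two distinct indices both lie in $\cJ_k$ with probability at most $\tau^2$. By Cauchy--Schwarz, fixed matrices $\M,\M'$ with zero diagonal therefore satisfy
\begin{align}\label{eq:sample}
\bbE\big\{\|\M[\cJ_k]\|_F\,\|\M'[\cJ_k]\|_F\big\}\le\tau^2\|\M\|_F\|\M'\|_F .
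\end{align}
Split $\D_k^\top(\D_k-\D_k^0)=\Lam+\bO$ into its diagonal and off-diagonal parts, so that $\V_k^\top\Del_k=\Lam[\cJ_k]+\bO[\cJ_k]$. Since the columns are unit vectors, $\Lambda_{jj}=\frac12\|\bd_{k,j}-\bd_{k,j}^0\|_2^2\ge0$ and $\tr\Lam=\eps_k^2/2$. Since $\|\D_k\|_2\le\beta$, we have
\[
\|\bO\|_F\le\beta\eps_k,\qquad
\|\D_k^\top\D_k-{\D_k^0}^\top\D_k^0\|_F\le2\beta\eps_k,\qquad
\|\D_k^\top\D_k-\I\|_F\le A+2\beta\eps_k .
\]
These three matrices have zero diagonal, as does ${\D_k^0}^\top\D_k^0-\I$. Using $\tr\bO[\cJ_k]=\tr(\G_k^0-\G_k)=0$, we obtain
\begin{align*}
T_1&\ge\|\Del_k\|_F^2-\tfrac32\big(\|\Lam[\cJ_k]\|_F^2+\|\bO[\cJ_k]\|_F^2\big),\\
T_2&=\tr\big(\bH_k\Lam[\cJ_k]\big)+\tr\big(\bH_k(\I-\G_k)\bO[\cJ_k]\big),\\
T_3&=\tr\big((\bH_k^0\bH_k-\I)(\G_k^0-\G_k)\big),
\end{align*}
where $\bH_k^0\bH_k-\I=\bH_k^0\bH_k(\I-\G_k)+\bH_k^0(\I-\G_k^0)$. Now~\eqref{eq:sample} and $\tau\beta^2\le1/8$ give
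\[
\bbE T_1\ge t-\tfrac32\big(\tfrac14\eps_k^2+\tfrac18\big)t\ge0.81\,t,\qquad
\bbE|T_2|\le\tfrac34t+\tfrac32\Gamma,\qquad
\bbE|T_3|\le2\big(\tfrac94+\tfrac32\big)\Gamma\le8\Gamma .
\]

\textit{Combining the bounds.} From $\lambda\le\Ea/8$ we get $\ell\le1/8$ and $\lambda^2/\Eb\le\ell/8$. By~\eqref{eq:H1} and~\eqref{eq:H2},
\[
\ell\Gamma=(\ell\tau A\beta)\,\tau\eps_k+2\ell(\tau\beta^2)\,t\le\tfrac1{24}t+\tfrac1{32}t=\tfrac7{96}t .
\]
Since $T_1\ge0$, equation~\eqref{eq:three} yields
\[
\frac{\bbE h_k}{\bar s\,\Eb}\ge0.4\,t-1.1\,\ell\big(\tfrac34t+\tfrac32\Gamma\big)-\ell\Gamma
\ge\big(0.4-\tfrac{3.3}{32}-2.65\cdot\tfrac7{96}\big)t\ge\frac t{10}.
\]
As $\bar st=s\eps_k^2/p_k$, this is the claim.
\end{IEEEproof}

\section*{Appendix B}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:rules}]
(a) Take expansions with constants $c_n$, where $c=\sum_nc_n<\infty$. Multiply the scalars of the $n$th expansion by $\sqrt{c_n/c}$, divide its matrices by the same number, and concatenate. The two required sums are then bounded by $\sum_nc_n/c=1$ and $\sum_ncc_n\I=c^2\I$.

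(b) Use the scalars $v_\alpha v'_{\alpha'}$ with the matrices $\M_\alpha\M'_{\alpha'}$, $\M_\alpha\otimes\M'_{\alpha'}$, or $\M_\alpha^\top\M'_{\alpha'}$. In the first two cases, sum over $\alpha$ and then over $\alpha'$. In the third, use $(\M_\alpha^\top\M'_{\alpha'})^2\le\|\M_\alpha\|_2^2\|\M'_{\alpha'}\|_2^2$.

(c) By scaling, assume $\sup\|\bTh\|_F=1$. Use the entries $\Theta_{ij}$ as scalars, and let $\M_{ij}$ be column $i$ of $\mb L$ times row $j$ of $\mb R$. Then $\sum_{i,j}\M_{ij}^\top\M_{ij}=\|\mb L\|_F^2\,\mb R^\top\mb R$.

(d) Let $h=\sum_\alpha v_\alpha g_\alpha$ be an expansion with constant $c$. By Cauchy--Schwarz, the square of the supremum is at most $\sum_\alpha\big(\frac1N\sum_ng_\alpha(\omega_n)-\bbE g_\alpha\big)^2$. The expectation of this sum is $\frac1N\sum_\alpha\operatorname{Var}(g_\alpha)\le c^2/N$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:gain}]
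Let primes denote the quantities of Lemma~\ref{lem:code} at $\D^{(k)}$. From $\V^\top\br=\V'^\top\br'=\lambda\s$ we get
\[
\z'^\top(\V-\V')^\top\br=\lambda\s^\top\z'-(\y-\br')^\top\br,\qquad
\z^\top(\V-\V')^\top\br'=(\y-\br)^\top\br'-\lambda\s^\top\z .
\]
Adding these and using~\eqref{eq:closed} gives the exact formula
\begin{align}\label{eq:exact}
-2h_k=\z'^\top(\V-\V')^\top\br+\z^\top(\V-\V')^\top\br' .
\end{align}
Here $\|\V-\V'\|_2=\|\Del_k\|_2\prod_{i\ne k}\|\V_i\|_2\le\eps_k\|\V\|_2\le\sqrt{3/2}\,\eps_k$. Thus~\eqref{eq:zr} gives $|h_k|\le6L_k$.

We now bound the same formula in the norm $\gamma$, using Lemma~\ref{lem:rules}(a)--(c). Put $\eta_i=\sqrt{s_i}\,\eps_i$ and $\eta_\cS=\prod_{i\in\cS}\eta_i$. By~\eqref{eq:small},
\begin{align}\label{eq:eta}
\sum_{\cS\ne\emptyset}\eta_\cS\le\exp(\sqrt s\,\eps)-1\le1.2\sqrt s\,\eps\le0.05 .
\end{align}
Write $\Del_i=\bE_i\bPi_i$, where $\bE_i=\D_i-\D_i^0$ depends only on $\D$, and the column selector $\bPi_i=(\I_{p_i})_{\cJ_i}$ depends only on $\omega$. We have $\|\bPi_i\|_F=\|\U_i\|_F=\sqrt{s_i}$. Rule (c), with $\bTh$ equal to $\bE_i^\top$, $\bE_i$, or $\bE_i^\top\bE_i$, gives
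\[
\gamma(\Del_i^\top)\le\eta_i,\qquad\gamma(\U_i^\top\Del_i)\le\eta_i,\qquad\gamma(\Del_i^\top\Del_i)\le\eta_i^2 .
\]
Also $\gamma(\U_i),\gamma(\U_i^\top)\le u_i$, so $\gamma(\Del_i^\top\U_i)\le\eta_iu_i$ and $\gamma(\U_i^\top\U_i)\le u_i^2$. Taking Kronecker products, we find that for all $\cS,\cT\subseteq[K]$,
\begin{align}\label{eq:blocks}
\gamma(\V_\cS^\top)\le\tfrac32\eta_\cS,\qquad\gamma(\V_\cS^\top\V_\cT)\le\tfrac32\eta_\cS\eta_\cT .
\end{align}

The remaining bounds are sums of these blocks. First, $\gamma(\V^\top\V-\U^\top\U)\le\frac32(1.05^2-1)\le\frac16$ and $\gamma(\bH_\U)\le2$. The geometric series
\[
\bH_\V=\sum_{n\ge0}\big(\bH_\U(\U^\top\U-\V^\top\V)\big)^n\bH_\U
\]
therefore converges and gives $\gamma(\bH_\V)\le3$. Next, $\e=\w-\sum_{\cT\ne\emptyset}\V_\cT\x_\cJ$. Using~\eqref{eq:H3} and then~\eqref{eq:q}, we obtain in turn
\begin{align*}
\gamma(\V_\cS^\top\e)&\le\tfrac32\eta_\cS\big(M_w+1.2\sqrt s\,\eps M_x\big)\le\tfrac32\eta_\cS\lambda\sqrt s,\\
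\gamma(\q)&\le3\big(\tfrac32\cdot1.05+1\big)\lambda\sqrt s\le8\lambda\sqrt s,\\
\gamma(\V_\cS^\top\br)&\le\tfrac32\eta_\cS(1+1.05\cdot8)\lambda\sqrt s=14.1\,\eta_\cS\lambda\sqrt s .
\end{align*}
We have $\z=\x_\cJ+\q$ and $\V-\V'=\sum_{\cS\ni k}\V_\cS$, with $\sum_{\cS\ni k}\eta_\cS\le1.05\,\eta_k$. Together with~\eqref{eq:small}, this gives
\[
\gamma(\z)\le2M_x,\qquad\gamma\big((\V-\V')^\top\br\big)\le15\,\eta_k\lambda\sqrt s .
\]
The same two bounds hold with $\z',\br'$ in place of $\z,\br$. Indeed, $\V'=\sum_{\cT\not\ni k}\V_\cT$, so the computation for the primed quantities only omits terms, while $\cS$ remains arbitrary. Now~\eqref{eq:exact} gives $\gamma(h_k)\le30\,\eta_k\lambda\sqrt s\,M_x=30\sqrt{s_k}\,L_k$.
\end{IEEEproof}

\section*{Appendix C}
This appendix is not used in the proofs. It shows that the two readings of~\cite{ssb} adopted in Section~\ref{sec:intro} are necessary.

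For any $K$, take $\D_k^0=\I_{32}$ and $s_k=1$. Let $\cJ=\{j\}$, where $j=(j_1,\dots,j_K)$ is uniform, and let $x_j=\sigma$ be an independent uniform sign. Take $\lambda=3^{-(K-1)/2}/8$ and $M_w=\lambda/2$. Then $\mu=C_{k,\min}=\eps_{k,\min}=0$, and the numerical hypotheses of~\cite{ssb} hold for all sufficiently small $\eps_k$. By~\eqref{eq:closed}, near $\D^0$ the loss is the smooth function
\[
f_\y(\D)=\tfrac12\|\y\|_2^2-\tfrac12(\bd_j^\top\y-\lambda\sigma)^2 .
\]
Pair the indices of the first mode as $\{1,2\},\{3,4\},\dots$, and let $j'$ be $j$ with $j_1$ replaced by its partner. If column $j_1$ of $\D_1^0$ is rotated toward its partner, the derivative of $f_\y$ at $\D^0$ is
\begin{align}\label{eq:deriv}
-\big((1-\lambda)\sigma+w_j\big)w_{j'} .
\end{align}
Below, $\delta>0$ is small enough that $\|\w\|_2\le M_w$.

\textit{The displayed sample size needs fixed units.} Let $\w$ be independent of $\x$ and uniform on $\{\pm\delta\}^m$. There are finitely many outcomes, and~\eqref{eq:deriv} is nonzero for each. So, for $N=1$ and small enough $\eps_k$, the function $F_\Y$ never has a local minimum in $\cB$. Now multiply $\x$, $\w$, their bounds, and $\lambda$ by $\rho$. This preserves the hypotheses and the local minima, but divides $n_kQ$ by $\rho^2$. For any fixed $C$, the condition $N\ge C\max_kn_kQ$ would thus admit $N=1$ when $\rho$ is large.

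\textit{Unconditional whiteness is not enough.} Let $\zeta$ be another independent uniform sign. Set $w_j=\zeta\delta$ and $w_{j'}=(-1)^{j_1+1}\zeta\delta$, and let all other entries of $\w$ be zero. Then $\w$ is conditionally uncorrelated with $\x$ and $\sigma$, and $\bbE\{\w\w^\top\}$ is a multiple of $\I$. By~\eqref{eq:deriv}, rotating the first column of $\D_1^0$ toward the second changes $f_\bbP$ at rate $-\delta^2/32\ne0$. Hence $f_\bbP$ has no local minimum in $\cB$ when the $\eps_k$ are small.

\end{document}
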